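# Recovering a strongly scattering layered medium and its Green's function from few frequency samples of noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise transmitted through a layered medium determines its reflection response. When the reflectors are strong, however, the noise spectrum is concentrated in narrow resonances, and random frequency samples miss them. We show that few samples still suffice. We consider a lossless one-dimensional medium with $K$ interfaces on a travel-time grid of length $N$. The reflection coefficients are bounded away from $0$ and $\pm1$ but otherwise arbitrary. The layer travel times are independent, and each is spread over at least order $K^6$ grid values. A polynomial-time method then finds every interface exactly, and its coefficient and the Green's function to a prescribed accuracy, from the magnitudes of $O(K\log N)$ random frequency samples of Gaussian noise at one receiver. All multiple reflections are included, and the source spectrum may be unknown if its logarithm has bounded variation. No method can reduce the number of samples by more than a factor of order $\log K$. Some condition on the travel times is necessary: with equal layers and an unknown source level, exponentially many random samples can be needed to find the sign of the first reflection.

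*Keywords:* Seismic interferometry, Random spectral sampling, Nonlinear compressive sensing, Multiple scattering, Cepstrum

## 1. Introduction

Claerbout [1] showed that the autocorrelation of noise transmitted through a stack of layers gives the reflection response of the stack. This observation grew into seismic interferometry [2]. Because the records involved are long, Jayne, Wakin and Snieder [3] proposed estimating the correlation from $M$ randomly chosen frequencies, building on the compressive matched filter [4]. They proved that $M$ can be logarithmic in the time-bandwidth product when the spectrum is roughly flat, and they illustrated the method on Claerbout's problem with one reflector.

Many strong reflectors produce a spectrum that is far from flat. Localization [5] makes it exponentially small at most frequencies, and nearly all of the energy passes through narrow resonances. The direct echo of a deep interface is also exponentially weak. Standard compressive sensing [6] does not apply either, since the data are noisy, have no usable phase, and depend nonlinearly on the medium.

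This paper shows that the number of samples is nevertheless governed by the number of interfaces. We work with the Fourier coefficients of the *logarithm* of the spectrum, known as the cepstrum. Each layer produces a cepstral peak whose height does not depend on its depth. The difficulty is that infinitely many multiples also produce peaks, and these overlap on the time grid. We prove that the overlaps are small at all lags simultaneously, and that every large peak due to a multiple can be recognized from two peaks at shorter lags.

Several ingredients have a long history.

* The cepstrum was introduced for echo detection in [7] and used for seismic deconvolution in [8]. The link between log-transmission and reflectivity appears in [9].
* Reading a structure from the lengths of its closed paths is the idea behind the uniqueness theorems for quantum graphs of Gutkin and Smilansky [10] and Kurasov and Nowaczyk [11]. Those theorems use an exact infinite spectrum and rationally independent lengths.
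* Gibson [12] treated generic layered media by indexing arrivals with integer vectors, as we do. His method, like classical layer stripping [13], starts from the time-domain impulse response.
* Compressive inverse scattering [14] uses active multistatic data. The nonlinear compressive sensing theory of [15] requires a measurement map that is close to linear.

We know of no earlier guarantee for recovering a strongly scattering layered medium from a number of noisy frequency samples proportional to the number of interfaces.

Section 2 gives the method, its guarantee and a nearly matching lower bound. Section 3 transfers the guarantee to a single finite noise record. Section 4 works through three examples, including the failure of the correlation estimator and of equal layers. Section 5 concludes, and the proofs are in the appendices.

## 2. Compressive recovery of a layered medium

### 2.1. Model

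Consider waves at normal incidence in a lossless stack below a free surface. Interface $j=1,\dots,K$ has reflection coefficient $r_j\in(-1,1)$, and the layer above it has two-way travel time $d_j\in\{1,2,\dots\}$. With $z=e^{i\omega}$ and $z_j=z^{d_j}$, the responses looking up and down obey the Schur–Szegő recursions [13,16]

$$
x_1=z_1,\quad x_{j+1}=z_{j+1}\frac{x_j-r_j}{1-r_jx_j},\qquad
y_{K+1}=0,\quad y_j=\frac{r_j+z_{j+1}y_{j+1}}{1+r_jz_{j+1}y_{j+1}}. \tag{1}
$$

We set $z_{K+1}=z$ for convenience. Define

$$
w=\prod_{j=1}^K\frac{1-r_j^2}{|1-r_jx_j|^2},\qquad f=z_1y_1,\qquad R=\frac{f}{1-f}. \tag{2}
$$

Here $w$ is the transmitted power spectrum. The function $f$ is the reflection Green's function with all internal multiples, and $R$ also includes the surface multiples. Their values at time $t$ are the Taylor coefficients $f[t]$ and $R[t]$. Up to sign conventions, Claerbout's relation is $w=1+2\operatorname{Re}R$.

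Fix $\gamma\in(0,1/2)$. We make four assumptions.

* **(H1)** The coefficients are fixed and satisfy $\gamma\le|r_j|\le1-\gamma$.
* **(H2)** The $d_j$ are independent, $\mathbb P\{d_j=n\}\le1/D$ for all $j$ and $n$, and $d_1+\dots+d_K\le N$. Here $D$ is an integer.
* **(H3)** A weak background $\beta_1,\dots,\beta_N$ may be added to the reflection coefficients at times $1,\dots,N$. It may depend on the $d_j$. In its presence, $w$, $f$ and $R$ refer to the full stack of $N$ unit layers.
* **(H4)** The source spectrum $\sigma(\omega)>0$ is even and unknown, and $\log\sigma$ has total variation at most $1/\gamma$ over a period.

Assumption (H2) covers any fixed stack whose travel times are independently jittered over $D$ grid values. Neighboring layers may have very different thicknesses.

The receiver sees the spectrum $S=\sigma w$. We observe frequencies $\omega_1,\dots,\omega_M$, drawn independently and uniformly from $[-\pi,\pi)$, and the samples

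$$
U_k=\sqrt{S(\omega_k)}\,\xi_k,\qquad k=1,\dots,M, \tag{3}
$$

where the $\xi_k$ are independent standard complex Gaussians. Each frequency is therefore seen once, with a random error as large as the signal.

### 2.2. Methodology and main results

Given an accuracy $\varepsilon\in(0,1/2)$, let $\eta=\varepsilon\gamma^5/100$ and $n_0=\lceil1/(\gamma\eta)\rceil$. The method does not need to know $K$.

1. **Find the peaks.** Let $Y_k=\log|U_k|^2$, with sample mean $\bar Y$. For $n_0\le n\le N$, compute
$$
\tilde c_n=\frac1M\sum_{k=1}^M(Y_k-\bar Y)\cos(n\omega_k). \tag{4}
$$
Set $P=\{n:|\tilde c_n|\ge\gamma^2/2\}$ and $P'=\{n:|\tilde c_n|\ge\gamma^5/50\}$.

2. **Discard the multiples.** Keep those $n\in P$ for which no $a\in P$ has $n-a\in P'$ or $n-2a\in P'$.

3. **Order the layers.** Join two distinct surviving lags when their sum is in $P'$. If the resulting graph is not a path, report failure. Otherwise list it from either end as $\tilde d_1,\dots,\tilde d_K$.

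4. **Read the coefficients.** Let $\tilde a_j$ and $\tilde b_j$ be the values of $\tilde c$ at $\tilde d_j$ and $\tilde d_j+\tilde d_{j+1}$. If $K=1$, set $\tilde r_1=\tilde a_1$. Otherwise set
$$
|\tilde r_j|^2=\frac{\tilde a_j\tilde a_{j+1}}{\tilde a_j\tilde a_{j+1}-\tilde b_j},\qquad 1\le j<K. \tag{5}
$$
Of the two numbers $|\tilde a_1/\tilde r_1|$ and $|\tilde a_K/\tilde r_{K-1}|$, the larger marks the free surface. Reverse the list if necessary, and take the smaller as $|\tilde r_K|$. With $\tilde r_0=-1$, give $\tilde r_j$ the sign of $-\tilde a_j\tilde r_{j-1}$.

Finally, clip the estimates to $[-1+\gamma,1-\gamma]$ and compute $\tilde f$ and $\tilde R$ from (1) and (2).

Throughout, $C$ and $1/c$ denote positive constants that depend only on $\gamma$ and are at most polynomial in $1/\gamma$. Our main result is proved in Appendix A.

**Theorem 1.** *Assume (H1)–(H4), let $\varepsilon,\delta\in(0,1/2)$, and suppose that*

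$$
D\ge\frac{CK^6}{(\varepsilon\delta)^5},\qquad \sum_n|\beta_n|\le\frac{\varepsilon}{C},\qquad M\ge\frac{CK\log(N/\delta)}{\varepsilon^2}. \tag{6}
$$

*With probability at least $1-\delta$ over the travel times and the samples, Steps 1–4 use $O(NM)$ operations, return $K$ and $d_1,\dots,d_K$ exactly, and give*

$$
\max_j|\tilde r_j-r_j|\le\varepsilon,\qquad \sup_{t\ge0}\big|\tilde f[t]-f[t]\big|\le C\varepsilon\log\frac1{\varepsilon\delta}. \tag{7}
$$

*If $\beta=0$, then on the same event $|\tilde R[t]-R[t]|\le C(1+t/d_1)^2\,\varepsilon\log\frac1{\varepsilon\delta}$ for every $t\ge1$.*

The second theorem, proved in Appendix B, shows that the dependence on $K$ and $N$ is nearly the best possible.

**Theorem 2.** *Let the $d_j$ be independent and uniform on $\{1,\dots,D\}$, with $D\ge\max(K,16)$ and $N=KD$. Let $\sigma=1$ and $\beta=0$, and let the $r_j$ be known and satisfy (H1). Any procedure that finds $d_1,\dots,d_K$ from samples (3) with probability at least $1/2$ needs*

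$$
M\ge\frac{cK\log N}{\log(2K)},
$$

*even if it chooses its frequencies adaptively.*

### 2.3. Insight into sample complexity

In $f$, the direct echo of interface $j$ has amplitude $r_j\prod_{i<j}(1-r_i^2)$, which decays exponentially with $j$. In the cepstrum, with $r_0=-1$, layer $j$ and the pair of layers $j,j+1$ produce peaks of heights

$$
a_j=-r_{j-1}r_j,\qquad b_j=-r_{j-1}(1-r_j^2)\,r_{j+1}. \tag{8}
$$

These involve only neighboring interfaces. Formula (5) inverts (8) locally, so errors do not accumulate with depth.

Taking the logarithm also controls the sampling error. Under (H2) the variance of $\log w$ is typically of order $K$, however sharp the resonances are. Estimating $N$ cepstral coefficients to a fixed accuracy then takes order $K\log N$ samples, which is the count familiar from linear sparse recovery.

## 3. Compressive interferometry from a finite record

Model (3) describes an infinitely long record. This matters here, because resonances can ring for a time exponential in $K$ and can leak into other frequencies. A smooth taper removes the problem at polynomial cost.

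**Proposition 3.** *Fix a medium of depth at most $N$ satisfying (H1), (H3) and (H4), with $\sum|\beta_n|\le\gamma/2$. Let $u(t)$ be a real, centered, stationary Gaussian sequence with spectral density $S$, and let $\delta\in(0,1/2)$. There is a taper $h$, depending only on $\gamma,K,N,M,\delta$, of length*

$$
T\le C\delta^{-2}M^2KN\big(K+\log(MN/\delta)\big),
$$

*such that the frequencies and the samples $U_k=\sum_th(t)u(t)e^{-i\omega_kt}$ have a joint law within total variation distance $\delta$ of (3).*

Theorem 1 therefore holds for one such record, with failure probability $2\delta$. The sensor accumulates $M$ sums as the noise arrives, as in [3], and transmits only their magnitudes.

## 4. Examples

### 4.1. Two interfaces

For $K=2$, we have $\log w=\text{const}+2\operatorname{Re}F$ with

$$
F=r_1z^{d_1}-r_1r_2z^{d_2}+r_2(1-r_1^2)z^{d_1+d_2}+\tfrac12r_1^2z^{2d_1}+\cdots.
$$

Take $r_1=0.9$ and $r_2=-0.6$. Then $a_1=0.9$, $a_2=0.54$ and $b_1=-0.114$. The peak at $2d_1$ is discarded because subtracting $d_1$ leaves a peak. Formula (5) gives $r_1^2=0.486/0.6=0.81$. The two end values are $1$ and $0.6$, which identifies the surface and $|r_2|$.

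### 4.2. The correlation estimator

When $\sigma=1$, the estimator of [3] takes the form $\tilde\rho[t]=M^{-1}\sum_k|U_k|^2\cos(\omega_kt)$. It is unbiased for $R[t]$ at every $t\ge1$, but with many strong reflectors it usually returns almost zero.

**Proposition 4.** *Assume (H1) and (H2), with $\sigma=1$ and $\beta=0$. With probability at least $1-CM\big(K/D+e^{-\gamma^2K/8}\big)$,*

$$
\sup_t|\tilde\rho[t]|\le\gamma/2,\qquad\text{although}\qquad |R[d_1]|\ge\gamma.
$$

Thus correlation needs order $\min(D/K,\,e^{\gamma^2K/8})$ samples to see even the first echo. Theorem 1 recovers the whole stack from order $K\log N$ of the same samples.

### 4.3. Layers of equal thickness

Some hypothesis like (H2) is needed by every method. Take $d_j=1$ for all $j$ and

$$
r_j^{\alpha}=\frac12\,\frac{3^j-\alpha}{3^j+\alpha},\qquad\alpha\in\{\sqrt3,\ 3\sqrt3\}. \tag{9}
$$

Both media satisfy (H1) with $\gamma=1/8$. Their first reflections are $\pm(2-\sqrt3)/2$.

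**Proposition 5.** *For suitable constant source spectra, the laws of $M$ random samples (3) from these two media are within total variation distance $CM3^{-K/2}$.*

If the source level is unknown, finding the polarity of the first arrival therefore takes order $3^{K/2}$ random samples.

## 5. Conclusion

For layered media satisfying (H1)–(H4) and (6), order $K\log N$ random frequency magnitudes determine the interfaces and the Green's function. This count is optimal up to a factor $\log K$, and it requires neither weak scattering nor a flat spectrum. The practical rule is to take the logarithm of the sampled powers before averaging them.

The analysis assumes one-dimensional lossless propagation, travel times on a grid, and noise that covers the full band. It does not model additive sensor noise, which would have to lie below the transmitted spectrum. The exponent in $D\gtrsim K^6$ is unlikely to be sharp, and we have not tested the method numerically.

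## Appendix A. Proof of Theorem 1

Norms $\|\cdot\|_p$ are taken with respect to normalized measure on the circle or torus. We use Littlewood's subordination principle [17]: if $v$ maps the disk analytically into itself and $v(0)=0$, then $\|g\circ v\|_2\le\|g\|_2$ for every $g\in H^2$.

### A1. Basic identities

Regard $z_1,\dots,z_K$ as independent variables in the closed unit polydisk. Then $|x_j|\le1$ and $|y_j|<1$, and $|x_j|=1$ on the torus. Write $x_j=z_jX_j$. The function $X_j$ depends only on $z_1,\dots,z_{j-1}$, and $y_j$ depends only on $z_{j+1},\dots,z_K$.

Put $A_j=\prod_{i\le j}(1-r_ix_i)$ and $B_j=A_jX_{j+1}$. By (1),

$$
A_0=B_0=1,\qquad A_j=A_{j-1}-r_jz_jB_{j-1},\qquad B_j=z_jB_{j-1}-r_jA_{j-1}. \tag{A.1}
$$

Hence these are polynomials, and $B_j=z_1\cdots z_j\overline{A_j}$ on the torus. Direct substitution in (1) also gives

$$
(1-x_jy_j)(1+r_jz_{j+1}y_{j+1})=(1-r_jx_j)(1-x_{j+1}y_{j+1}). \tag{A.2}
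$$

On the torus, $1-|y_j|^2=(1-r_j^2)(1-|y_{j+1}|^2)/|1+r_jz_{j+1}y_{j+1}|^2$. Combining this with (A.2) yields

$$
\prod_{i\ge j}\frac{1-r_i^2}{|1-r_ix_i|^2}=\frac{1-|y_j|^2}{|1-x_jy_j|^2}=\operatorname{Re}\frac{1+x_jy_j}{1-x_jy_j}. \tag{A.3}
$$

When $z_i=z^{d_i}$, the right side has mean $1$, because $x_jy_j$ is analytic and vanishes at $z=0$.

Define $F_j=-\sum_{i\le j}\log(1-r_ix_i)$ and $F=F_K$. Then $\log w=\text{const}+2\operatorname{Re}F$, and (H1) gives $|F_j|\le K\log(1/\gamma)$. Multiplying (A.2) over the indices from $j$ to $K$ gives

$$
F=F_{j-1}+F^{(j)}+\sum_{q\ge1}\frac{z_j^qs_j^q}{q},\qquad s_j=X_jy_j. \tag{A.4}
$$

Here $F^{(j)}=-\sum_{i\ge j}\log(1+r_iz_{i+1}y_{i+1})$ depends only on $z_{j+1},\dots,z_K$. The function $s_j$ does not depend on $z_j$, and $|s_j|<1$.

### A2. Amplitudes of the multiples

Let $F[m]$ be the Taylor coefficient of $z_1^{m_1}\cdots z_K^{m_K}$, and let $e_j$ be the $j$th unit vector.

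**Lemma 6.** *Assume (H1).*

*(i) $\sum_mF[m]^2\le2K$, and $|F[m]|\le1/m_j$ whenever $m_j\ge1$. Also $F[m]=0$ unless the support of $m$ is a nonempty interval.*

*(ii) $F[e_j]=a_j$ and $F[e_j+e_{j+1}]=b_j$, as given in (8).*

*(iii) If $\sum_jm_j\ge2$ and $F[m]\ne0$, there are $j$ and $\nu\in\{1,2\}$ such that $m-\nu e_j$ is nonnegative and nonzero, and*

$$
|F[m-\nu e_j]|\ge\gamma F[m]^2/3 .
$$

*Proof.* (i) The $j$th summand of $F$ is $\sum_qr_j^qz_j^qX_j^q/q$. It contains only monomials whose last variable is $z_j$, so the summands are orthogonal on the torus. Each has squared norm at most $\sum q^{-2}<2$. By (A.4), the coefficient of $z_j^q$ is bounded by $1/q$. Also by (A.4), a monomial without $z_j$ cannot contain variables from both sides of $j$.

(ii) We have $X_j(0)=-r_{j-1}$, and $y_j=r_j+(1-r_j^2)r_{j+1}z_{j+1}+\cdots$. Now use the term $q=1$ of (A.4).

(iii) Let $j$ be the last index in the support, and let $q=m_j$. If $m=qe_j$, then $F[m]=a_j^q/q$ and $\nu=1$ works.

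Otherwise $p=m_{j-1}\ge1$ by (i). Set the variables after $z_j$ to zero, and write $r=r_{j-1}$ and $u=r_jz_j$. By (A.4), the coefficient of $z_{j-1}^p$ is $X_{j-1}^p\,g(u)/p$, where

$$
g(u)=\Big(\frac{r+u}{1+ru}\Big)^p=\sum_{i\ge0}g_iu^i .
$$

Thus $F[m+(i-q)e_j]=\Lambda g_ir_j^i$ for all $i\ge0$, with $\Lambda$ independent of $i$. The equation $(r+u)(1+ru)g'=p(1-r^2)g$ gives, with $g_{-1}=0$,

$$
rq\,g_q=\big[p(1-r^2)-(1+r^2)(q-1)\big]g_{q-1}-r(q-2)g_{q-2}.
$$

The bracket has modulus at most $2pq$. Therefore

$$
|F[m]|\le\frac{2p}{\gamma}\,|F[m-e_j]|+|F[m-2e_j]|,
$$

where the last term is absent if $q\le2$. Since $p\le1/|F[m]|$ by (i), the claim follows. ∎

### A3. Overlaps on the time grid

Let $F_j^d(z)=F_j(z^{d_1},\dots,z^{d_j})$, and write $F_K^d=\sum_nc_nz^n$. Then $c_n=\sum_{m\cdot d=n}F[m]$ is the cepstrum of the medium without background. A single $c_n$ can contain exponentially many terms.

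**Lemma 7.** *Under (H1) and (H2), $\max_j\|F_j^d\|_2^2\le2K+Z$ for a random variable $Z\ge0$ with $\mathbb EZ\le CK^2/\sqrt D$.*

*Proof.* Write $F_j^d=F_{j-1}^d+\psi_j$, where $\psi_j=\sum_qr_j^qX_j^qz^{qd_j}/q$. Subordination gives $\|\psi_j\|_2^2\le2$. Condition on $d_1,\dots,d_{j-1}$. By (H2) and Bessel's inequality,

$$
\mathbb E\,|\langle F_{j-1}^d,X_j^qz^{qd_j}\rangle|^2\le\|F_{j-1}^d\|_2^2/D\le CK^2/D .
$$

Summing over $q$ with weights $|r_j|^q/q$ gives $\mathbb E|\langle F_{j-1}^d,\psi_j\rangle|\le CK/\sqrt D$. Take $Z=2\sum_j|\langle F_{j-1}^d,\psi_j\rangle|$. ∎

**Lemma 8.** *Assume (H1), (H2) and $D\ge\max(K^2,2)$. There is a random variable $E\ge0$ with $\mathbb EE\le CK^{5/4}D^{-1/4}\log D$ such that:*

*(a) if $|F[m]|>E$, then $|c_{m\cdot d}-F[m]|\le E$;*

*(b) if $|c_n|>E$, then some $m$ satisfies $m\cdot d=n$ and $|c_n-F[m]|\le E$.*

*Proof.* We substitute one variable at a time. Let

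$$
G_i=F(z^{d_1},\dots,z^{d_i},z_{i+1},\dots,z_K),
$$

so that $G_0=F$ and $G_K=F^d_K$. Condition on $d_1,\dots,d_{i-1}$ and expand $G_{i-1}=\sum_{q\ge0}H_qz_i^q$. By (A.4), $H_0=F_{i-1}^d+F^{(i)}$ and $H_q=s_i^q/q$ for $q\ge1$. The Taylor series of $F^{(i)}$ is part of that of $F$. Lemmas 6 and 7 therefore give $\mathbb E\|H_0\|_2^2\le CK$, while $\|H_q\|_2\le1/q$.

Index the coefficients of $G_i$ by $\iota=(n,m')$, where $m'=(m_{i+1},\dots,m_K)$. The coefficient at $\iota$ is $\sum_q\alpha_q(\iota)$, where

$$
\alpha_q(\iota)=H_q[n-qd_i,\,m'] .
$$

The terms with $q>D$ are each at most $1/D$. Their sum is a coefficient of $\sum_{q>D}(s_iz^{d_i})^q/q$, and so is at most $D^{-1/2}$ by subordination in $z$.

For $0\le q\le D$, put $v_q(\iota)=(q+1)|\alpha_q(\iota)|^2$, and define

$$
W=\sum_\iota\sum_{q\ne q'}v_q(\iota)v_{q'}(\iota).
$$

A given coefficient of $H_q$ and a given coefficient of $H_{q'}$ land on the same index for at most one value of $d_i$. Hence

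$$
\mathbb EW\le\frac1D\,\mathbb E\sum_{q\ne q'}(q+1)(q'+1)\|H_q\|_2^2\|H_{q'}\|_2^2\le\frac{CK\log^2D}{D}.
$$

For each $\iota$, choose $q_*$ to maximize $v_q(\iota)$, and let $V=\sum_{q\ne q_*}v_q(\iota)$. For every $q\neq q_*$ we have $\sum_{q'\ne q}v_{q'}(\iota)\ge V$, and so $V^2\le W$. By Cauchy–Schwarz,

$$
\sum_{q\le D,\ q\ne q_*}|\alpha_q(\iota)|\le C\sqrt{\log D}\;W^{1/4}.
$$

Set $E_i=C\sqrt{\log D}\,W^{1/4}+D^{-1/2}$. Then $\mathbb EE_i\le C(K/D)^{1/4}\log D$. Every coefficient of $G_i$ is within $E_i$ of one distinguished coefficient of $G_{i-1}$ that lands on it, or of zero. All other coefficients landing there have modulus at most $E_i$.

Take $E=\sum_iE_i$. If $|F[m]|>E$, its image is distinguished at every step, by induction on $i$. This gives (a). If $|c_n|>E$, follow the distinguished coefficients backward. They remain nonzero and end at a coefficient of $G_0=F$, which gives (b). ∎

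### A4. Stability and decay

Let $x_j^\circ$ solve the first recursion in (1) with $x_1^\circ=0$, which corresponds to a transparent surface. On the circle, put

$$
\tau_\ell=\prod_{j\le\ell}\frac{1-r_j^2}{|1-r_jx_j^\circ|^2}=1-|x_{\ell+1}^\circ|^2 .
$$

The second equality follows by induction. The response $f$ is a Möbius function of $y=y_{\ell+1}$. By the chain rule and (A.2), which also holds for $x^\circ$,

$$
\Big|\frac{\partial f}{\partial y}\Big|=\frac{\tau_\ell}{|1-x_{\ell+1}^\circ y|^2}\le\operatorname{Re}\frac{1+x_{\ell+1}^\circ y}{1-x_{\ell+1}^\circ y}. \tag{A.5}
$$

The right side has mean $1$.

**Lemma 9.** *Let two stacks of $N$ unit layers have coefficient sequences $\rho,\rho'$ with entries of modulus at most $1-\gamma/2$. Then*

$$
\|\operatorname{Im}(F_\rho-F_{\rho'})\|_1+\|f_\rho-f_{\rho'}\|_1\le C\sum_n|\rho_n-\rho_n'|. \tag{A.6}
$$

*Moreover, if two stacks have the same first $\ell$ interfaces and the same first $\ell+1$ travel times, their responses $f$ differ by at most $2\|\tau_\ell\|_1^{1/2}$ in $L^1$.*

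*Proof.* By (A.1), $X_{N+1}=z^Ne^{2i\operatorname{Im}F}$ on the circle. The derivative of $\arg X_{n+1}$ with respect to $\rho_n$ is at most $C$ in modulus. The derivative of $\arg X_{l+1}$ with respect to $\arg X_l$ is $(1-\rho_l^2)/|1-\rho_lx_l|^2$. The product of these factors over $l>n$ has mean $1$ by (A.3), so $\|\partial\operatorname{Im}F/\partial\rho_n\|_1\le C$.

Similarly, $|\partial y_n/\partial\rho_n|\le C$, and (A.5) gives $\|\partial f/\partial\rho_n\|_1\le C$. Integrating along the segment from $\rho$ to $\rho'$ proves (A.6).

A Möbius map satisfies $|f(y)-f(0)|^2=|y|^2|f'(y)||f'(0)|$, and here $|f'(0)|=\tau_\ell$. By Cauchy–Schwarz and (A.5), $\|f(y)-f(0)\|_1\le\|\tau_\ell\|_1^{1/2}$. The last claim follows from the triangle inequality. ∎

The next lemma is a discrete form of the usual fractional-moment argument for localization.

**Lemma 10.** *Assume (H1) and (H2), and let $\lambda=1-\gamma^2/8$. Outside a deterministic set of frequencies of measure at most $C\ell/D$, we have $\mathbb E\,\tau_\ell^{1/2}\le\lambda^\ell$. For $\ell=K$, the same holds with the background-free spectrum $w$ in place of $\tau_\ell$.*

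*Proof.* For $|X|\le1$ and $|\zeta|=1$, let $\phi(\zeta)=\sqrt{1-r^2}/|1-rX\zeta|$. Write $(1-u)^{-1/2}=\sum_n\theta_nu^n$, where $\theta_0=1$ and $0<\theta_n\le1/2$ for $n\ge1$. The mean of $\phi$ is at most

$$
\sqrt{1-r^2}\,\sum_n\theta_n^2r^{2n}\le\tfrac12\big(1+\sqrt{1-r^2}\big)\le1-\gamma^2/4 .
$$

Its $q$th Fourier coefficient is at most $(1-\gamma)^{|q|}/\gamma$. Given $d_1,\dots,d_{j-1}$, the expectation of the $j$th factor of $\tau_\ell^{1/2}$ or $w^{1/2}$ is therefore at most $1-\gamma^2/4+\chi_j(\omega)$, where

$$
\chi_j(\omega)=\gamma^{-1}\sum_{q\ne0}(1-\gamma)^{|q|}\,\big|\mathbb Ee^{iq\omega d_j}\big| .
$$

Parseval's identity and (H2) give $\|\chi_j\|_2\le C/\sqrt D$. Hence $\chi_j\le\gamma^2/8$ outside a set of measure $C/D$. Remove these sets for $j\le\ell$ and take expectations one factor at a time. ∎

### A5. Sampling and decoding

**Good travel times.** Let $\mathcal I=\{m:|F[m]|\ge\gamma^5/100\}$. By Lemma 6, $|\mathcal I|\le CK$. Under (6), the following all hold with probability at least $1-\delta/2$.

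1. $\min_jd_j\ge n_0$. This fails with probability at most $Kn_0/D$.
2. $\|F_K^d\|_2^2\le3K$, by Lemma 7.
3. $E\le\eta/2$. Indeed, Lemma 8 and $\log D\le CD^{1/24}$ give $\mathbb EE\le C(K^6/D)^{5/24}$.
4. For $m,m',m''\in\mathcal I$ and $\nu\in\{0,1,2\}$, the equality $m\cdot d=(m'+\nu m'')\cdot d$ implies $m=m'+\nu m''$. Each nontrivial integer relation has probability at most $1/D$, so this fails with probability at most $CK^3/D$.
5. If $\ell=\lceil C\log\frac1{\varepsilon\delta}\rceil$ is less than $K$, then $\|\tau_\ell\|_1\le\varepsilon^2$. Indeed, $\tau_\ell\le1$ and Lemma 10 give $\mathbb E\|\tau_\ell\|_1\le\lambda^\ell+C\ell/D$.

Fix such travel times.

**Estimating the cepstrum.** Let $\Delta F$ be the change in $F_K^d$ caused by the background. It is analytic, vanishes at $0$, and satisfies $\|\Delta F\|_\infty\le CK$. By (A.6), each of its coefficients is at most $2\|\operatorname{Im}\Delta F\|_1\le\eta/6$. Also

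$$
\|\Delta F\|_2^2=2\|\operatorname{Im}\Delta F\|_2^2\le2\|\Delta F\|_\infty\|\operatorname{Im}\Delta F\|_1\le CK .
$$

By (H4), the cosine coefficient of $\log\sigma$ at $n\ge n_0$ is at most $1/(2\pi\gamma n)\le\eta/6$.

Now $Y_k=\log S(\omega_k)+\log|\xi_k|^2$. After centering, the first term is bounded by $CK$ and has variance at most $CK$. The second term is independent of $\omega_k$ and subexponential. Let $\mu=\mathbb EY_k$. By Bernstein's inequality, for each $0\le n\le N$, the average of $(Y_k-\mu)\cos(n\omega_k)$ is within $\eta/12$ of its expectation, except with probability $C\exp(-cM\eta^2/K)$. The case $n=0$ controls $\bar Y-\mu$. A union bound and (6) show that, with probability at least $1-\delta/2$,

$$
|\tilde c_n-c_n|\le\eta/2\qquad(n_0\le n\le N).
$$

Since $\eta\le\gamma^5/200$, Lemma 8 now has two consequences:

* if $m\in\mathcal I$ and $m\cdot d\le N$, then $|\tilde c_{m\cdot d}-F[m]|\le\eta$;
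* every $n\in P'$ equals $m\cdot d$ for some $m\in\mathcal I$ with $|\tilde c_n-F[m]|\le\eta$.

By property 4, this $m$ is unique. We call it the label of $n$.

**Step 2 keeps exactly the layers.** Since $|a_j|\ge\gamma^2$, each $d_j$ lies in $P$ and has label $e_j$. The $d_j$ are distinct by property 4. If $d_j-\nu a\in P'$ with $a\in P$ and $\nu\in\{1,2\}$, property 4 would give $e_j=m'+\nu m''$ with $m'$ and $m''$ nonnegative and nonzero. This is impossible, so $d_j$ survives.

Any other $n\in P$ has a label $m$ with $\sum_jm_j\ge2$ and $|F[m]|\ge\gamma^2/3$. Lemma 6(iii) gives $j$ and $\nu$ with $|F[m-\nu e_j]|\ge\gamma^5/27$. Thus $n-\nu d_j\in P'$, and $n$ is discarded.

**Step 3 finds the order.** If $i\ne j$ and $d_i+d_j\in P'$, its label is $e_i+e_j$ by property 4. Lemma 6(i) then forces $|i-j|=1$. Conversely, $|b_j|\ge\gamma^3$, so $d_j+d_{j+1}\in P'$.

**Step 4 finds the coefficients.** The case $K=1$ is immediate. For $K\ge2$, (8) gives

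$$
a_ja_{j+1}=r_{j-1}r_j^2r_{j+1},\qquad a_ja_{j+1}-b_j=r_{j-1}r_{j+1}.
$$

So (5) is exact for exact inputs, and its denominator has modulus at least $\gamma^2$. Input errors of size $\eta$ change $|r_j|$ by at most $14\eta/\gamma^3$. They change the two end values by at most $30\eta/\gamma^4\le\varepsilon\gamma/2$.

The true end values are $1$ and $|r_K|\le1-\gamma$, so the orientation is correct. The signs are correct because $|a_j|>\eta$. This proves the first bound in (7). Step 1 costs $O(NM)$ operations, and Steps 2–4 cost $O(|P'|^2)\le CK^2$.

**The Green's function.** Removing the background changes $f$ by at most $C\varepsilon$ in $L^1$, by (A.6). Replacing the first $\min(\ell,K)$ estimated coefficients by the true ones changes $\tilde f$ by at most $C\ell\varepsilon$. If $\ell<K$, the remaining difference is at most $2\varepsilon$, by Lemma 9 and property 5. Hence $\|\tilde f-f\|_1\le C\ell\varepsilon$, which bounds every Taylor coefficient and completes (7).

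Finally, suppose $\beta=0$. On $|z|=e^{-1/t}$, both $|f|$ and $|\tilde f|$ are at most $e^{-d_1/t}$, and $1-e^{-d_1/t}\ge(1+t/d_1)^{-1}$. Since

$$
\tilde R-R=\frac{\tilde f-f}{(1-f)(1-\tilde f)},
$$

Cauchy's formula on that circle gives $|\tilde R[t]-R[t]|\le e(1+t/d_1)^2\|\tilde f-f\|_1$. ∎

## Appendix B. Proofs of the remaining results

### B1. Proof of Theorem 2

The phase of $U_k$ is independent of everything else, so it suffices to consider $Y_k=\log w(\omega_k)+\log|\xi_k|^2$. By (2), $|\log w|\le K\log(2/\gamma)$.

Given the past and the procedure's own randomness, $Y_k$ has variance at most $CK^2$. Its differential entropy is therefore at most $\log(CK)$. The noise $\log|\xi_k|^2$ has a fixed finite entropy. Each sample thus adds at most $C\log(2K)$ to the mutual information with $d$.

Fano's inequality requires a total of at least $\frac12K\log D-\log2\ge\frac14K\log D$. Since $\log N\le2\log D$, the bound follows. ∎

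### B2. Proof of Proposition 3

The function $1/w$ is a trigonometric polynomial of degree at most $N$, so it has at most $2N$ monotone pieces. The range of $\log S$ has length at most $CK$. Hence $\log S$ has total variation at most $CNK$.

Put $\kappa=c\delta/M$ and $\Delta=c\kappa\delta/(MNK)$. With probability at least $1-\delta/2$, two things hold:

* the $2M$ arcs $\pm\omega_k+[-\Delta,\Delta]$ are disjoint;
* $\log S$ oscillates by at most $\kappa$ on each of them.

The failure probabilities are at most $CM^2\Delta$ and, by Markov's inequality, $CM\Delta NK/\kappa$.

Let $h$ be the $p$-fold convolution of a box of length $b=\lceil2\pi/\Delta\rceil$, scaled so that $\sum h(t)^2=1$. Its length is $T\le pb$. For $\Delta\le|\theta|\le\pi$,

$$
|\hat h(\theta)|\le\sqrt T\Big(\frac{\pi}{b|\theta|}\Big)^p\le\sqrt T\,2^{-p}.
$$

Take $p=\lceil C(K+\log b)\rceil$, so that $(\max S/\min S)\sqrt T\,2^{-p}\le\kappa$. This gives the stated bound on $T$.

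Condition on good frequencies. The covariances of the $2M$ variables $U_k$ and $\overline{U_k}$ are

$$
\frac1{2\pi}\int_{-\pi}^{\pi}S(\theta)\,\hat h(\omega-\theta)\,\overline{\hat h(\omega'-\theta)}\,d\theta,\qquad\omega,\omega'\in\{\pm\omega_k\}.
$$

Divide by $\sqrt{S(\omega)S(\omega')}$. The diagonal entries are then $1+O(\kappa)$. In an off-diagonal entry, at each $\theta$ at least one factor is evaluated outside its arc, and $\|\hat h\|_1\le1$. These entries are therefore $O(\kappa)$.

The normalized covariance matrix is thus within $CM\kappa$ of the identity in Frobenius norm. The Gaussian relative entropy formula and Pinsker's inequality bound the total variation distance by $CM\kappa\le\delta/2$. ∎

### B3. Proof of Proposition 4

At a frequency outside the exceptional set of Lemma 10, $\mathbb E|U_k|\le\lambda^K$. By Markov's inequality,

$$
\mathbb P\{|U_k|^2>\gamma/2\}\le CK/D+C\lambda^K .
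$$

A union bound over $k$ gives the estimate on $\tilde\rho$. Also $R[d_1]=r_1$, by (1) and (2). ∎

### B4. Proof of Proposition 5

The family (9) comes from Geronimus' formula for adding a point mass to a spectral measure [16]. We verify the identity that we need directly.

Let $A_j,B_j$ solve (A.1) with $z_j=z$ and $r_j=-1/2$. Put

$$
Q_j=\frac{A_j-B_j}{1-z},\qquad k_j=\frac{2\cdot3^j}{3^j+\alpha}.
$$

Then $Q_j=(B_{j-1}+Q_{j-1})/2$, $\;r_j^\alpha=(k_j-1)/2$, and $k_j=3k_{j-1}/(1+k_{j-1})$. Substituting these relations in (A.1) shows by induction that the polynomials of the medium (9) are

$$
A_j^\alpha=A_j-k_jzQ_j,\qquad B_j^\alpha=B_j-k_jQ_j .
$$

Write $k=k_K$. On the circle $|A_K/B_K|=1$, and

$$
(1-z)\frac{B_K^\alpha}{B_K}=1+k-z-k\,\frac{A_K}{B_K}. \tag{B.1}
$$

Because $|1+k-z|^2=k^2+(1+k)|1-z|^2$, the modulus of (B.1) is at least

$$
|1+k-z|-k\ge\tfrac12|1-z|^2 .
$$

The two choices of $\alpha$ give values of $k$ that differ by at most $C3^{-K}$. Hence the two polynomials $B_K^\alpha$ have relative difference at most $C3^{-K}/|1-z|^2$.

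Choose $\sigma=\prod_j\big(1-(r_j^\alpha)^2\big)^{-1}$, so that $S=|B_K^\alpha|^{-2}$. At frequency $\omega$, the two Gaussian laws in (3) are within total variation distance $C\min(1,\,3^{-K}|1-e^{i\omega}|^{-2})$. The mean of this bound over $\omega$ is at most $C3^{-K/2}$. Summing over the $M$ samples completes the proof. ∎
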